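\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Result}{Result}

\begin{document}

\title[The Poles of Gaussian Cubature Rules]
{The Poles of Gaussian Cubature Rules\\ for Unitary Jacobi Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 65D32; Secondary 15B52, 32A27, 42C05}
\keywords{Gaussian cubature, random matrices, stable polynomials, determinantal representations}

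\begin{abstract}
We determine all symmetric denominators, positive on the closed $n$-cube, for which rational symmetric functions can be integrated against the unitary Jacobi ensembles of Chebyshev type by Gaussian cubature rules of arbitrarily high degree with nodes in the cube. For $n\geq 3$ the poles lie on coordinate hyperplanes and on at most one member of a two-parameter family of hypersurfaces. For $n=2$ irreducible curves of every even degree occur; the admissible curves are parametrized by pairs of matrices $A,C$ such that $AC+CA-2I$ has rank at most one. In all cases we give equations for the nodes and a formula for the weights.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Every positive weight function on a compact interval has Gauss quadrature rules. Their multivariate counterparts reach degree $2m+1$ with as many nodes as there are linearly independent polynomials of degree at most $m$, and they are exceptional. Their existence is an overdetermined condition on the moments \cite{dun-xu,las}, which fails beyond degree one for centrally symmetric weight functions \cite{mol} (cf. \cite{hua} for recent quantitative obstructions). The principal examples come from symmetric functions \cite{ber-sch-xu} and from Weyl groups \cite{li-xu,moo-pat}.

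This paper concerns the unitary Jacobi ensembles of Chebyshev type, i.e. the eigenvalue densities of the orthogonal and the compact symplectic groups:
\begin{equation}\label{rho}
\rho_\epsilon(\bxi):=\prod_{1\leq j\leq n}|1+z_j|^{2\epsilon_+}|1-z_j|^{2\epsilon_-}\prod_{1\leq j<k\leq n}(x_j-x_k)^2 .
\end{equation}
Here and below $n\geq 2$, $\epsilon_\pm\in\{0,1\}$, $z_j=e^{i\xi_j}$ and $x_j=\cos(\xi_j)$. Let $\mathbb{P}^{(m,n)}$ be the space of symmetric polynomials of degree at most $m$ in each $x_j$, or equivalently of total degree at most $m$ in the elementary symmetric functions. Let $F$ be a real symmetric polynomial that is positive on $[-1,1]^n$. By a \emph{Gaussian rule of degree $2m+1$ with denominator $F$} we mean a cubature rule with positive weights and $\binom{m+n}{n}$ nodes \emph{in $[0,\pi]^n$} that integrates $f/F$ exactly against $\rho_\epsilon$ for all $f\in\mathbb{P}^{(2m+1,n)}$.

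Van Diejen and Emsiz obtained such rules for poles on coordinate hyperplanes by lifting Bernstein-Szeg\"o quadratures \cite{die-ems:exact,die-ems:jacobi}. Using Hall-Littlewood polynomials, they also found cubature rules with poles on root hyperplanes \cite{die-ems:hall}. This raises the question of where else the poles may lie. We show that Gaussian rules with denominator $F$ exist in infinitely many degrees if and only if
\begin{equation}\label{F}
F=\prod_{1\leq j\leq n}|s(z_j)|^2\prod_{1\leq j<k\leq n}\bigl|\omega(z_j,z_k)\,\omega(z_j,z_k^{-1})\bigr|^2 ,
\end{equation}
where the real polynomials $s$ and $\omega$ are \emph{stable} (i.e. without zeros on the closed unit disc and bidisc, respectively), and
\begin{subequations}
\begin{equation}\label{det}
\omega(z,w)=\det\bigl[(1+z)(1+w)A+2(1-zw)I+(1-z)(1-w)C\bigr]
\end{equation}
for real $d\times d$ matrices with
\begin{equation}\label{rank}
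\rank(AC+CA-2I)\leq 1 .
\end{equation}
\end{subequations}
The size $d$ is arbitrary if $n=2$, whereas $d\leq 1$ if $n\geq 3$.

The case $d=0$ is that of \cite{ber-sch-xu,die-ems:exact,die-ems:jacobi}. For $d=1$ and $A=C$ one recovers the poles and the node equations of the hyperoctahedral rule in \cite{die-ems:hall}, and a M\"obius substitution yields the remaining poles with $d=1$. To the best of our knowledge, the planar rules with $d\geq 2$ and the completeness of the list are new. Factorizations of the form \eqref{F} are familiar from the theory of bivariate Bernstein-Szeg\"o measures \cite{del-ger-ili-xu,ger-ili} (cf. also \cite{ger-woe}); here the factorization is deduced from the existence of the cubature.

In Section \ref{sec2} we construct Gaussian rules under the assumption that certain integrals over tori vanish, and in Section \ref{sec3} we verify this assumption for the determinants \eqref{det}. The converse occupies the next two sections. In Section \ref{sec4} we let the degree tend to infinity and factorize $F$, and in Section \ref{sec5} we solve the resulting conditions on the factors. The classification is stated in Section \ref{sec6}. The facts on multidimensional residues that we need are collected in Appendix \ref{app}.

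\section{Cubature rules via Poisson summation}\label{sec2}
Let $\T$ be the unit circle, and let $\OO_r$ be the ring of functions holomorphic near the closed unit polydisc in $\mathbb{C}^r$. In this section $F$ is of the form \eqref{F}, with $s$ real and stable of degree at most $e$, and with $\omega$ \emph{any} real, symmetric and stable polynomial of degree at most $d$ in each variable. We put
\begin{gather*}
T(z,w):=w^d\omega(z,w^{-1}),\qquad T'(z,w):=T(w,z),\\
\omega^*(z,w):=(zw)^d\omega(z^{-1},w^{-1}),\qquad K:=\frac{\omega^*}{TT'} .
\end{gather*}
The kernel $K$ does not depend on the choice of $d$. For $|z|\leq 1$ the polynomial $T(z,\cdot)$ has leading coefficient $\omega(z,0)\neq 0$, and its $d$ roots lie in the open unit disc. We say that $\omega$ satisfies the \emph{residue condition} $(\mathrm{C}_r)$ if
\begin{equation*}\tag{$\mathrm{C}_r$}
\int_{\T^r}h\prod_{1\leq j<k\leq r}(z_j-z_k)^2K(z_j,z_k)\,\dd z_1\cdots\dd z_r=0\qquad\text{for all } h\in\OO_r .
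\end{equation*}
Condition $(\mathrm{C}_1)$ is Cauchy's theorem. For $m\geq 0$ we define
\begin{gather*}
N:=2(m+n)+\epsilon_++\epsilon_- ,\qquad \texttt{D}:=e+2d(n-1),\\
S_j:=s(z_j)\prod_{k\neq j}\omega(z_j,z_k)\omega(z_j,z_k^{-1}),\qquad \sigma_j:=\overline{S_j}/S_j,\qquad \Theta_j(\bxi):=N\xi_j+\arg\sigma_j .
\end{gather*}
Here $\arg\sigma_j$ is the continuous branch vanishing at $\bxi=0$. It is periodic by stability, odd in $\xi_j$, and even in the other variables.

\begin{proposition}[Gaussian Cubature Rule]\label{rule:prp}
Assume that $\omega$ satisfies $(\mathrm{C}_r)$ for $r\leq n$ and that $N\geq\emph{\texttt{D}}$. For every integer vector $\lambda$ with $m\geq\lambda_1\geq\cdots\geq\lambda_n\geq 0$, the equations
\begin{subequations}
\begin{equation}\label{nodes}
\Theta_j(\bxi)=\pi\bigl(2(\lambda_j+n-j)+1+\epsilon_-\bigr)\qquad(j=1,\ldots,n)
\end{equation}
have a unique real solution $\bxi_\lambda$, and it satisfies $\pi>\xi_1>\cdots>\xi_n>0$. The Jacobian $J:=\det[\partial\Theta_j/\partial\xi_k]$ is positive, and for $f\in\mathbb{P}^{(2m+1,n)}$
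\begin{equation}\label{rule}
\frac{1}{(2\pi)^n\,n!}\int_{[0,\pi]^n}\frac{f}{F}\,\rho_\epsilon\,\dd\bxi=\sum_\lambda\Bigl(\frac{f\rho_\epsilon}{FJ}\Bigr)(\bxi_\lambda).
\end{equation}
\end{subequations}
\end{proposition}

\begin{proof}
Let $\beta(\xi)$ and $\vartheta(\xi,\xi')$ be the continuous arguments, vanishing at the origin, of $z^es(z^{-1})/s(z)$ and $\omega^*(z,w)/\omega(z,w)$ at $z=e^{i\xi}$, $w=e^{i\xi'}$. Then
\[
\Theta_j=(N-\texttt{D})\xi_j+\beta(\xi_j)+\sum_{k\neq j}\bigl(\vartheta(\xi_j,\xi_k)+\vartheta(\xi_j,-\xi_k)\bigr).
\]
As functions of $z$, the two quotients are Blaschke products of degrees $e$ and $d$. Hence $\beta'$ and $\vartheta_1:=\partial\vartheta/\partial\xi$ are sums of $e$ and of $d$ positive Poisson kernels, respectively. Since $\vartheta$ is symmetric and odd, we have $\partial\Theta_k/\partial\xi_j=\vartheta_1(\xi_j,\xi_k)-\vartheta_1(\xi_j,-\xi_k)$ for $k\neq j$. It follows that $\partial\Theta_j/\partial\xi_j>\sum_{k\neq j}|\partial\Theta_k/\partial\xi_j|$, so $J>0$. Because $\Theta-N\bxi$ is bounded, $\Theta$ is proper, and therefore a diffeomorphism of $\mathbb{R}^n$.

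The map $\Theta$ intertwines the reflections in the walls of the alcove $\pi\geq\xi_1\geq\cdots\geq\xi_n\geq 0$ with those of its dilate by $N$, and it multiplies the vertices by $N$. So it maps the one alcove onto the other, which proves the assertions on $\bxi_\lambda$.

Let $g:=f\rho_\epsilon/F$ and $\eta:=(-1)^{1+\epsilon_-}$. Poisson summation in the variables $\Theta_j$ gives
\begin{equation}\label{poisson}
\sum_{\substack{\bxi \bmod 2\pi\\ e^{i\Theta_1}=\cdots=e^{i\Theta_n}=\eta}}\frac{g(\bxi)}{J(\bxi)}
=\sum_{\ell\in\mathbb{Z}^n}\int_{[-\pi,\pi]^n}g\prod_{j}(\eta z_j^N\sigma_j)^{\ell_j}\frac{\dd\bxi}{(2\pi)^n}.
\end{equation}
A point in the left-hand sum can have $\xi_j=0$ only if $\epsilon_-=1$, and $\xi_j=\pi$ only if $\epsilon_+=1$. Thus $\rho_\epsilon$ vanishes at all those points that lie on walls, and the sum is $2^nn!$ times the RHS of Eq. \eqref{rule}. The term $\ell=0$ is $2^nn!$ times the LHS of Eq. \eqref{rule}.

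It remains to show that the other terms vanish. By symmetry we may assume that $\ell_1=\cdots=\ell_r=L\geq 1$ and $0\leq\ell_k<L$ for $k>r$. We freeze $z_{r+1},\ldots,z_n\in\T$ and consider
\[
\frac1F\prod_j\sigma_j^{\ell_j}=\prod_j\prod_{\delta=\pm1}s(z_j^{\delta})^{-1-\delta\ell_j}\prod_{j<k}\prod_{\delta,\delta'=\pm1}\omega(z_j^\delta,z_k^{\delta'})^{-1-\delta\ell_j-\delta'\ell_k}.
\]
Every factor that involves some $z_j^{-1}$ with $j\leq r$ has a nonnegative exponent, except for $\omega(z_j,z_k^{-1})^{-1}$ with $j,k\leq r$. Counting the orders of the poles at $z_j=0$, we find that
\begin{equation}\label{reduction}
\frac1F\prod_j\sigma_j^{\ell_j}=h\cdot(z_1\cdots z_r)^{-(L-1)\texttt{D}}\prod_{j<k\leq r}K(z_j,z_k),
\end{equation}
where $h\in\OO_r$. If $L=1$, then $h$ is a unit. Furthermore, $(z_1\cdots z_r)^{N-1}f\rho_\epsilon$ is a polynomial in $z_1,\ldots,z_r$ that is divisible by $\prod_{j<k\leq r}(z_j-z_k)^2$. Since $\dd\xi_j=\dd z_j/(iz_j)$, the remaining power of $z_1\cdots z_r$ is $(L-1)(N-\texttt{D})\geq 0$. The integral over $z_1,\ldots,z_r$ therefore vanishes by $(\mathrm{C}_r)$.
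\end{proof}

Eqs. \eqref{nodes} are of Bethe Ansatz type. The Jacobian $J$ plays the role of Gaudin's determinant, and summing over the solutions in this manner is a familiar device in that context (cf. \cite{gau}).

\section{Poles stemming from pairs of matrices}\label{sec3}
We will use the Cayley variables and the matrix pencil
\[
u:=\frac{1-z}{1+z},\qquad v:=\frac{1-w}{1+w},\qquad M(u,v):=A+(u+v)I+uvC .
\]
If $\omega$ is given by Eq. \eqref{det}, then $\omega$, $T$, $T'$, $\omega^*$ are equal to $(1+z)^d(1+w)^d$ times the determinants of $M(u,v)$, $M(u,-v)$, $M(-u,v)$, $M(-u,-v)$, respectively.

\begin{proposition}[Verification of the Residue Conditions]\label{verify:prp}
A stable polynomial of the form \eqref{det}, \eqref{rank} satisfies $(\mathrm{C}_2)$. If $d\leq 1$, then it satisfies $(\mathrm{C}_r)$ for all $r$.
\end{proposition}

\begin{proof}
For $d=0$ this is Cauchy's theorem, so let $d\geq 1$ and $E:=AC+CA-2I$. Multiplying out shows that
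\begin{equation}\label{intertwine}
M(u,-v)(I+vC)=(I-vC)M(u,v)+vE ,
\end{equation}
and likewise with $u$ and $v$ interchanged. On the open bidisc $M:=M(u,v)$ is invertible. So are $I+uC$ and $I+vC$, because $\omega(z,-1)=2^d(1+z)^d\det(I+uC)$. With $G:=C-EM^{-1}$, Eq. \eqref{intertwine} yields
\begin{gather*}
M(u,-v)(I+vC)M^{-1}=I-vG,\qquad M(-u,v)(I+uC)M^{-1}=I-uG,\\
M(-u,-v)(I+uC)(I+vC)M^{-1}=(I-uG)(I-vG)+EH
\end{gather*}
for a holomorphic matrix $H$. Hence $\delta_v:=\det(I-vG)$ and $\delta_u:=\det(I-uG)$ coincide with $T$ and $T'$ up to units. As $\rank E\leq 1$, the polynomial $\omega^*$ coincides up to a unit with
\[
\delta_u\delta_v+\operatorname{tr}\bigl(\adj(I-uG)\adj(I-vG)EH\bigr).
\]
The identity $(u-v)I=u(I-vG)-v(I-uG)$ implies that
\[
(u-v)\adj(I-uG)\adj(I-vG)=u\,\delta_v\adj(I-uG)-v\,\delta_u\adj(I-vG).
\]
So $(z-w)\omega^*$ belongs to the ideal $(T,T')$ at each point of the open bidisc, and $(\mathrm{C}_2)$ follows from Appendix \ref{app}.

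Now let $d=1$. Stability forces $\omega(1,1)=4A$, $\omega(1,-1)=4$ and $\omega(-1,-1)=4C$ to have the same sign. For any $A,C>0$, set
\begin{equation}\label{mobius}
\zeta(z):=\frac{\sqrt{A}-u\sqrt{C}}{\sqrt{A}+u\sqrt{C}},\qquad q:=\frac{1-\sqrt{AC}}{1+\sqrt{AC}}\in\,]-1,1[\,.
\end{equation}
Then $\zeta$ is an automorphism of the disc, and up to units of $\OO_2$ we have $\omega=1-q\zeta(z)\zeta(w)$ and $T=\zeta(w)-q\zeta(z)$. The integral in $(\mathrm{C}_r)$ thus takes the form
\[
\int_{\T^r}\tilde h\prod_{j\neq k}\frac{\zeta_j-\zeta_k}{\zeta_j-q\zeta_k}\,\dd\zeta_1\cdots\dd\zeta_r\qquad(\tilde h\in\OO_r).
\]
The product is invariant under a simultaneous rotation of all $\zeta_j$. Averaging over these rotations shows that the integral is zero.
\end{proof}

The first part of this proof is a version of the computation by which matrices obeying a rank-one condition give rise to Fay-Hirota identities for tau functions \cite{kas-gek}.

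\section{Factorization of the denominator}\label{sec4}
In this section $F$ is an arbitrary real symmetric polynomial, of degree $\texttt{D}$ in each variable and positive on $[-1,1]^n$. \emph{We assume that Gaussian rules with denominator $F$ exist for infinitely many $m$.} Limits are taken along these values of $m$.

Let $\hat x_j$ denote $(x_1,\ldots,x_n)$ with $x_j$ omitted. By the Fej\'er-Riesz theorem $F=|S(z_j;\hat x_j)|^2$, where $S(\cdot\,;\hat x_j)$ is a real stable polynomial of degree at most $\texttt{D}$ that is positive at the origin. Its coefficients are symmetric, real analytic and algebraic in $\hat x_j$. We put
\[
\sigma_j:=S(z_j^{-1};\hat x_j)/S(z_j;\hat x_j).
\]
For $F$ of the form \eqref{F} this agrees with the notation of Section \ref{sec2}.

\begin{proposition}[Limiting Form of the Exactness]\label{limit:prp}
For $1\leq r\leq n$, $h\in\OO_r$ and $z_{r+1},\ldots,z_n\in\T$, one has
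\begin{equation}\label{limit}
\int_{\T^r}h\prod_{1\leq j<k\leq r}(z_j-z_k)^2\,\frac{\sigma_1\cdots\sigma_r}{F}\,\dd z_1\cdots\dd z_r=0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\dd\mu:=\rho_\epsilon F^{-1}\dd\bxi$ on $\T^n$. Averaging a Gaussian rule over the signed permutations gives a positive measure $\mu_m$ on $\T^n$ that agrees with $\mu$ on trigonometric polynomials of degree at most $2m+1$ in each variable. In particular $\mu_m\to\mu$ weakly. The restriction of $\mathbb{P}^{(m,n)}$ to the nodes is isometric, and hence bijective. So any element of $\mathbb{P}^{(m+1,n)}$ that is orthogonal to $\mathbb{P}^{(m,n)}$ vanishes at the nodes. If $\Pi_m$ is the orthogonal projection of $L^2(\mu)$ onto $\mathbb{P}^{(m,n)}$, this implies that
\begin{equation}\label{projection}
\|P\|_{L^2(\mu_m)}=\|\Pi_mP\|_{L^2(\mu)}\qquad(P\in\mathbb{P}^{(m+1,n)}).
\end{equation}

We claim that, with $\eta=(-1)^{1+\epsilon_-}$,
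\begin{equation}\label{phase}
\int|z_j^{-N}-\eta\sigma_j|^2\,\dd\mu_m\longrightarrow 0\qquad(j=1,\ldots,n).
\end{equation}
For $N>\texttt{D}$ and a real polynomial $U$ of degree at most $\texttt{D}$, the expression
\[
B[U]:=\frac{z^{N/2}U(z^{-1})-\eta z^{-N/2}U(z)}{(z^{1/2}+z^{-1/2})^{\epsilon_+}(z^{1/2}-z^{-1/2})^{\epsilon_-}}
\]
is a real polynomial in $\cos(\xi)$ of degree at most $m+n$. For stable $U$ it is the Bernstein-Szeg\"o polynomial, which is orthogonal to all polynomials of lower degree with respect to $|1+z|^{2\epsilon_+}|1-z|^{2\epsilon_-}|U(z)|^{-2}\dd\xi$ \cite[Section 2.6]{sze}. Write $\Delta:=\prod_{j<k}(x_j-x_k)$ and $\rho_\epsilon=W\Delta^2$. Given a real continuous antisymmetric function $\chi$ on $[-1,1]^{n-1}$, we define
\[
G:=\sum_{j}(-1)^j B\bigl[\chi(\hat x_j)S(\cdot\,;\hat x_j)\bigr](x_j).
\]
Then $\Pi_m(G/\Delta)=0$, as is seen by integrating the $j$th term over $\xi_j$ first.

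Approximate the coefficients of $\chi S$ uniformly within $\delta$ by antisymmetric polynomials, and let $G_\delta$ be the corresponding sum. For large $m$ we have $G_\delta/\Delta\in\mathbb{P}^{(m+1,n)}$. Moreover $\sqrt{W}\,|G-G_\delta|\leq c\delta$, with $c$ independent of $m$ and $\delta$. By Eq. \eqref{projection}, $\|G_\delta/\Delta\|_{L^2(\mu_m)}=O(\delta)$. Since $\rho_\epsilon$ is bounded and $\delta$ is arbitrary, we conclude that $\int WG^2\dd\mu_m\to 0$.

Fix a point $x^0\in\,]-1,1[^n$ with distinct coordinates. We can choose $\chi$ equal to $1$ near $\hat x^0_j$ and equal to $0$ near $\hat x_k^0$ for all $k\neq j$. Near $x^0$, the function $WG^2$ is then at least a positive constant times $|z_j^{-N}-\eta\sigma_j|^2$. The excluded points form a closed set of $\mu$-measure zero, so Eq. \eqref{phase} follows from the weak convergence of $\mu_m$.

Now let $a\in\mathbb{Z}^n$ with $a_1,\ldots,a_r\geq N-2m-1=2n-1+\epsilon_++\epsilon_-$. For large $m$, the monomial $z^a(z_1\cdots z_r)^{-N}$ has the same integral for $\mu_m$ as for $\mu$, and this integral tends to zero by the Riemann-Lebesgue lemma. Eq. \eqref{phase} thus gives $\int z^a\sigma_1\cdots\sigma_r\,\dd\mu=0$. As $a_{r+1},\ldots,a_n$ are arbitrary, we may freeze $z_{r+1},\ldots,z_n$ at generic values. Then $(z_1\cdots z_r)^{2n-2+\epsilon_++\epsilon_-}\rho_\epsilon$ is the product of a nonzero constant, of $\prod_{j<k\leq r}(z_j-z_k)^2$, and of finitely many factors $1-\tau$, where $\tau$ is a monomial with unimodular coefficient. Each of the latter factors is removed by multiplying the test function by $(1-t\tau)^{-1}$ and letting $t\uparrow 1$. This proves Eq. \eqref{limit} for generic frozen variables, and hence for all by continuity.
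\end{proof}

\begin{proposition}[Stable Factorization]\label{factor:prp}
Up to a positive constant factor,
\begin{equation}\label{factor}
F=\prod_{1\leq r\leq n}\ \prod_{j_1<\cdots<j_r}\ \prod_{\delta\in\{\pm1\}^r}\omega_r\bigl(z_{j_1}^{\delta_1},\ldots,z_{j_r}^{\delta_r}\bigr).
\end{equation}
Here $\omega_r$ is a real, symmetric and stable polynomial with $\omega_r(0)=1$, each irreducible factor of which involves all $r$ variables.
\end{proposition}

\begin{proof}
We first freeze $x_3,\ldots,x_n$, write $(z,w,x,y)$ for $(z_1,z_2,x_1,x_2)$, and show that the coefficients of $S(\cdot\,;y)^2$ are rational in $y$. Put $P(z,w):=w^{2\texttt{D}}S(w^{-1};x)^2$. We have $\sigma_1/F=S(z;y)^{-2}$ and $w^{2\texttt{D}}F\sigma_2=P$. Eq. \eqref{limit} with $r=2$ and $h=z^{\texttt{D}+a}w^{2\texttt{D}+b}F$ ($a,b\geq 0$) therefore says that the functions
\[
z\longmapsto z^{\texttt{D}}\int_{\T}\frac{(z-w)^2P(z,w)}{S(z;y)^2}\,w^b\,\dd w\qquad(b\geq 0)
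\]
extend holomorphically from $\T$ to the disc. The factor $S(z;y)^{-2}$ is holomorphic in $|z|\leq 1$ for $w\in\T$. The coefficients of the polynomial $P(z,\cdot)$ are algebraic, so they continue along all paths in the disc that avoid a certain finite set.

Suppose that this continuation is single-valued. Then the coefficients are meromorphic on the closed disc. Being invariant under $z\mapsto z^{-1}$, they are rational in $x$, as desired. Otherwise, let $Q\not\equiv 0$ be the difference of two branches of $P$. Then
\[
\int_{\T}\frac{(z-w)^2Q(z,w)}{S(z;y)^2}\,w^b\,\dd w=0\qquad(b\geq 0)
\]
for all $z$ in an open set. For generic such $z$, it follows that $S(z;y)^2$ extends meromorphically to $|w|\leq 1$, and is therefore rational in $y$. Interpolation in $z$ shows again that the coefficients of $S(\cdot\,;y)^2$ are rational.

The coefficients of $\hat S:=S/S(0;\cdot)$ are polynomials in those of $\hat S^2$, so they are rational in each variable separately. Being analytic, they are jointly rational by the theorem of Hurwitz \cite[Chapter IX, \S5]{boc-mar}. Hence $F$ is a multiple of $\hat S(z_1)\hat S(z_1^{-1})$ by an element of the field $\mathbb{C}(z_2,\ldots,z_n)$, and both factors are defined over this field.

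Let $g$ be an irreducible factor of the Laurent polynomial $F$, normalized to be a polynomial that is not divisible by any $z_j$. It has no zeros on $\T^n$. By Gauss's lemma $g$ divides $\hat S(z_1)$ or $\hat S(z_1^{-1})$ over the above field, so its winding number in $z_1$ is $0$ or $\deg_{z_1}g$. The same holds for the other variables. After inverting suitable variables we obtain a factor all of whose winding numbers vanish. This factor is stable, by the argument principle applied in one variable after another. If $g$ involves $r$ variables, its orbit under the inversions thus consists of $2^r$ factors, distinguished by their winding numbers, and exactly one of them is stable. Collecting the stable factors gives Eq. \eqref{factor}. The reality and symmetry assertions follow from unique factorization.
\end{proof}

\section{Solution of the residue conditions}\label{sec5}
Throughout this section $\omega$ is real, symmetric and stable, has degree exactly $d\geq 1$ in each variable, and satisfies $(\mathrm{C}_2)$. We also assume that $\omega$ is \emph{primitive}, i.e. it has no nonconstant factor depending on one variable only. We introduce the symmetric polynomial $\alpha:=(T'-T)/(z-w)$ and the ideals
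\[
\I:=(T,T')=(T,(z-w)\alpha),\qquad \J:=(T,\alpha)=(T+T',\alpha)
\]
of $\OO_2$. By Appendix \ref{app}, $\I$ has codimension $d^2$ and its zeros lie in the open bidisc. The polynomial $T(z,z)=z^d\omega(z,z^{-1})$ has no zeros on $\T$ and has winding number $d$, so it has $d$ zeros in the disc. Consequently $z-w$ is not a zero divisor modulo $T$, and $\J$ has codimension $d^2-d$.

\begin{lemma}\label{ideal:lem}
\emph{(a)} One has $\omega^*\in\J$, and $(T,\omega^*)=\J$ locally at each point of the open bidisc.

\emph{(b)} At each zero of $T$ with $|z|=1$, one has $z^2-1\in(T,\omega^*)$ locally. In particular, $T(z,\cdot)$ and $T(z^{-1},\cdot)$ have no common root if $z\in\T\setminus\{\pm1\}$.

\emph{(c)} There is an $a\in\OO_2$, nonzero at all zeros of $T$ in the open bidisc, such that
\begin{equation}\label{partial}
(z-w)K(z,w)=\frac{a(z,w)}{T(z,w)}-\frac{a(w,z)}{T(w,z)} .
\end{equation}
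\end{lemma}

\begin{proof}
The integral $\int_{\T^2}h\,(z-w)K\,\dd z\,\dd w$ vanishes for symmetric $h$ by antisymmetry. It vanishes for antisymmetric $h$ by $(\mathrm{C}_2)$, since such $h$ are divisible by $z-w$. By Appendix \ref{app} we get $(z-w)\omega^*\in\I$, whence $\omega^*\in\J$.

Next we count the common zeros of $T$ and $\omega^*=z^dT(z^{-1},w)$. These polynomials are coprime. Indeed, a common factor has no zeros with $|w|\geq 1$, so it depends on $w$ only, and this is excluded since $\omega$ is primitive of exact degree $d$. The number of common zeros in the open bidisc, with multiplicities, is the number of zeros in $|z|<1$ of the resultant
\[
\Result_w(T,\omega^*)=z^{d^2}(z-z^{-1})^d\,\Result_w(T,\tilde T),\qquad \tilde T:=\frac{T(z^{-1},w)-T(z,w)}{z-z^{-1}} .
\]
Up to sign, this is a self-reciprocal polynomial of formal degree $2d^2$, and it vanishes at least to order $d$ at $z=\pm1$. So it has at most $d^2-d$ zeros in the open disc, with equality only if $T$ and $\tilde T$ have no common zero with $|z|=1$. The inclusion $(T,\omega^*)\subset\J$ forces equality. This proves (a) and (b).

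Antisymmetrizing the relation $(z-w)\omega^*\in(T,T')$ gives Eq. \eqref{partial} for some $a\in\OO_2$. Then $\omega^*\equiv a\alpha$ modulo $T$. Locally modulo $T$, the elements $\omega^*$ and $\alpha$ generate the same ideal by (a), and $\alpha$ is not a zero divisor. Hence $a$ is a local unit.
\end{proof}

The construction of the pencil in the next proof follows Dixon's classical method for determinantal representations of plane curves \cite{dix}.

\begin{proposition}[Determinantal Representation]\label{det:prp}
Up to a nonzero constant factor, $\omega$ is of the form \eqref{det}, \eqref{rank}.
\end{proposition}

\begin{proof}
Let $V_k$ be the space of symmetric polynomials in $\J$ of degree at most $k$ in each variable. If $p\in V_{d-2}$, then $g:=(z-w)p$ lies in $\I$, and $h:=(zw)^{d-1}\overline{g}$ is a polynomial on $\T^2$. Since $TT'=(zw)^d|\omega(z,w^{-1})|^2$ on $\T^2$, we find that
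\[
0=\int_{\T^2}\frac{hg}{TT'}\,\dd z\,\dd w=\int_{\T^2}\frac{|g|^2}{|\omega(z,w^{-1})|^2}\frac{\dd z\,\dd w}{zw}.
\]
So $V_{d-2}=0$. Now $\J$ has symmetric generators, and $\OO_2$ is free of rank two over its subring of symmetric functions. The quotient of this subring by $\J$ thus has dimension $\binom d2$. This is also the dimension of the space of symmetric polynomials of degree at most $d-2$ in each variable, which therefore maps onto the quotient. It follows that $\dim V_{d-1}=d$ and $\dim V_d=2d+1$.

Let $\mathbf{p}=(p_1,\ldots,p_d)^t$ be a real basis of $V_{d-1}$. For $z_0\in\T$, the polynomials $p_j(z_0,\cdot)$ are linearly independent. Indeed, a combination that vanishes at $z=z_0$ is divisible by $(z-z_0)(w-z_0)$, and the quotient lies in $V_{d-2}$.

Put $e_\pm:=(1\pm z)(1\pm w)$. The $2d+1$ polynomials $\omega^*$, $e_+p_j$, $e_-p_j$ lie in $V_d$. They are linearly independent, as one sees by evaluating first at $(z,w)=(1,-1)$ and then at $z=1$. Expanding $2(1-zw)\mathbf{p}$ in this basis, we obtain real matrices $A,C$ and a vector $\mathbf{g}$ such that
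\[
M(u,v)\,\psi(u,v)=\mathbf{g},\qquad\text{where }\ \psi(u,v):=e_+\mathbf{p}/\omega^* .
\]
For generic $u$ this can be written as
\begin{equation}\label{resolvent}
(vI+X(u))\psi(u,v)=\gamma(u),
\end{equation}
with $X(u):=(I+uC)^{-1}(A+uI)$ and $\gamma(u):=(I+uC)^{-1}\mathbf{g}$. So for generic $z\in\T$, the matrix $-X(u)$ represents multiplication by $v$ on $\mathbb{C}[w]/(\omega^*(z,\cdot))$. Hence $e_+^d\det M/\omega^*$ is nonzero and independent of $w$. By symmetry it is constant.

To obtain the rank condition, we consider the matrix of differentials
\[
u\,\psi(u,v)\psi(-u,v)^t\,\dd v=2(z^2-1)\,\frac{\mathbf{p}(z,w)\,z^{d-1}\mathbf{p}(z^{-1},w)^t}{\omega^*(z,w)\,T(z,w)}\,\dd w .
\]
For generic $z$, let $R(z)$ be the sum of its residues at the roots of $\omega^*(z,\cdot)$. This is a rational function of $z$. There is no residue at $w=\infty$, so the residues at the roots of $T(z,\cdot)$ add up to $-R(z)$. It follows that $R(z^{-1})=R(z)^t$.

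By Lemma \ref{ideal:lem}(a),(b), near each zero of $T$ with $|z|\leq 1$ the differential has the form $(H_1/T+H_2/\omega^*)\dd w$ with $H_1,H_2$ holomorphic. Only the first term has residues at the roots of $T$, and their local sum is holomorphic in $z$. Thus $R$ has no poles in the closed disc. By the symmetry just noted it has none on the Riemann sphere, so $R$ is constant. It is invertible: for generic $z\in\T$, it is the matrix of a nondegenerate residue pairing on $\mathbb{C}[w]/(T(z,\cdot))$ with respect to two bases.

Eq. \eqref{resolvent} implies that
\[
X(u)\,\psi(u,v)\psi(-u,v)^t-\psi(u,v)\psi(-u,v)^tX(-u)^t=\gamma(u)\psi(-u,v)^t-\psi(u,v)\gamma(-u)^t .
\]
The residues of $\psi(u,\cdot)$ add up to $\gamma(u)$. Summing the residues at its poles, we get $X(u)R-RX(-u)^t=-u\gamma(u)\gamma(-u)^t$, that is,
\[
(A+uI)R(I-uC^t)-(I+uC)R(A^t-uI)=-u\,\mathbf{g}\mathbf{g}^t .
\]
The coefficients of $1$ and $u^2$ give $AR=RA^t$ and $CR=RC^t$. The coefficient of $u$ then gives $(AC+CA-2I)R=\mathbf{g}\mathbf{g}^t$, which proves Eq. \eqref{rank}. Finally, passing from $\omega^*$ to $\omega$ replaces $(A,C)$ by $(-A,-C)$, and this preserves Eq. \eqref{rank}.
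\end{proof}

\begin{proposition}[Obstruction in Three Variables]\label{three:prp}
If $\omega$ also satisfies $(\mathrm{C}_3)$, then $d=1$.
\end{proposition}

\begin{proof}
We write $\kappa_{jk}$, $T_{jk}$, $a_{jk}$ for the values of $(z-w)K$, $T$, $a$ at $(z_j,z_k)$. The functional $h\mapsto\int_{\T^3}h\,\kappa_{12}\kappa_{23}\kappa_{31}\,\dd z$ is alternating. It annihilates the antisymmetric $h\in\OO_3$ by $(\mathrm{C}_3)$, so it is zero. Substituting Eq. \eqref{partial} produces eight terms. In six of them some variable enters the denominator only as a first argument of $T$, and these terms vanish by Cauchy's theorem. We are left with
\[
\int_{\T^3}h\,\frac{a_{12}a_{23}a_{31}}{T_{12}T_{23}T_{31}}\,\dd z=\int_{\T^3}h\,\frac{a_{21}a_{32}a_{13}}{T_{21}T_{32}T_{13}}\,\dd z\qquad(h\in\OO_3).
\]
The RHS vanishes when $h$ is a multiple of $T_{21}$ or $T_{13}$. By Appendix \ref{app} and Lemma \ref{ideal:lem}(c), it follows that
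\[
(T_{21},T_{12},T_{13})\subset(T_{31},T_{12},T_{23}).
\]
Both ideals have codimension $d^3$, so they are equal, and the first one contains $T_{23}$. Setting $z_3=z_2$, we see that $T(w,w)\in\I$.

Let $\varphi$ be the monic polynomial of degree $d$ whose roots are the zeros of $T(w,w)$ in the disc. Then $\varphi(w)\in\I$, and $\varphi(z)\in\I$ by symmetry. Comparing codimensions gives $\I=(\varphi(z),\varphi(w))$. Division by $\varphi(w)$ now yields
\[
T=\varphi(w)b(z)+\varphi(z)c(w),\qquad\deg b\leq d,\quad\deg c<d .
\]
Hence $\omega^*\equiv z^d\varphi(z^{-1})c(w)$ modulo $\I$, where $z^d\varphi(z^{-1})$ is a unit. Since $(z-w)\omega^*\in\I$, we get $(z-w)c(w)\in\I$. If $d\geq 2$, then $1$ and $z$ are linearly independent modulo $\varphi(z)$, which forces $c=0$. But then $\omega$ is a product of univariate polynomials, contrary to its primitivity.
\end{proof}

\section{Classification of the Gaussian cubature rules}\label{sec6}

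\begin{theorem}[Admissible Poles for Unitary Jacobi Ensembles]\label{main:thm}
Let $n\geq 2$ and $\epsilon_\pm\in\{0,1\}$. Let $F$ be a real symmetric polynomial of degree $\emph{\texttt{D}}$ in each variable that is positive on $[-1,1]^n$. The following statements are equivalent.
\begin{itemize}
\item[(i)] Gaussian rules of degree $2m+1$ with denominator $F$ (and nodes in $[0,\pi]^n$) exist for infinitely many $m$.
\item[(ii)] Such a rule exists for every $m\geq 0$ with $2(m+n)+\epsilon_++\epsilon_-\geq\emph{\texttt{D}}$.
\item[(iii)] $F$ is of the form \eqref{F}, where $s$ is real and stable and $\omega$ is a stable polynomial of the form \eqref{det}, \eqref{rank}, with $d\leq 1$ if $n\geq 3$.
\end{itemize}
When they hold, $s$ and $\omega$ can be chosen such that $\emph{\texttt{D}}=\deg s+2d(n-1)$, and Eqs. \eqref{nodes}, \eqref{rule} then provide the rules in \emph{(ii)}.
\end{theorem}

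\begin{proof}
Clearly (ii) implies (i), and (iii) implies (i) by Propositions \ref{rule:prp} and \ref{verify:prp}. So assume (i), and factorize $F$ as in Eq. \eqref{factor}.

We first show that $\omega_r=1$ for $r\geq 3$. Freeze $z_3,\ldots,z_n$ at generic points of $\T$. As a function of $(z,w)=(z_1,z_2)$, $F$ is then of the two-variable form \eqref{F}, with $\omega$ replaced by
\[
\Omega(z,w):=\prod_{r\geq 2}\ \prod_{3\leq j_3<\cdots<j_r}\ \prod_{\delta_3,\ldots,\delta_r=\pm1}\omega_r\bigl(z,w,z_{j_3}^{\delta_3},\ldots,z_{j_r}^{\delta_r}\bigr).
\]
This polynomial is real, symmetric and stable. It is also primitive: the coefficients of $\omega_r$ with respect to $w$ have no common factor, so they remain coprime in $\mathbb{C}[z]$ under generic specialization. By Proposition \ref{limit:prp} and Eq. \eqref{reduction} with $L=1$, $\Omega$ satisfies $(\mathrm{C}_2)$.

Suppose that $\omega_r$ has degree $d_r\geq 1$ in each variable for some $r\geq 3$, and let $T$ be associated with $\Omega$. By the symmetry of $\omega_r$,
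\[
w^{d_r}\omega_r(z_3,w^{-1},z_3^{-1},z_4,\ldots,z_r)=w^{d_r}\omega_r(z_3^{-1},w^{-1},z_3,z_4,\ldots,z_r).
\]
By stability this polynomial in $w$ has degree exactly $d_r$. It divides both $T(z_3,\cdot)$ and $T(z_3^{-1},\cdot)$, which contradicts Lemma \ref{ideal:lem}(b).

Thus $F$ is of the form \eqref{F}, with $s$ a multiple of $\omega_1$ and with $\omega=\omega_2$ primitive. If $e$ and $d$ are their exact degrees, then $\texttt{D}=e+2d(n-1)$. Proposition \ref{limit:prp} and Eq. \eqref{reduction} show that $\omega$ satisfies $(\mathrm{C}_r)$ for all $r\leq n$. Now (ii) follows from Proposition \ref{rule:prp}. Statement (iii) is clear if $d=0$, and it follows from Propositions \ref{det:prp} and \ref{three:prp} if $d\geq 1$.
\end{proof}

\begin{remark}\label{d1:rem}
For $d=1$ the rank condition is void, and by Eq. \eqref{mobius} $\omega$ is stable precisely when $A,C>0$. The Gaussian rules then exist for \emph{all} $m\geq 0$ as soon as $\deg s\leq 2+\epsilon_++\epsilon_-$. When $A=C$, $\omega$ is a multiple of the Hall-Littlewood factor $1-qzw$ of \cite{die-ems:hall}. For general $A$ and $C$, the quotient $T/T'$ is a two-particle scattering factor of the kind studied in \cite{pov}.
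\end{remark}

\begin{remark}\label{soliton:rem}
For $n=2$ and arbitrary $d$, an explicit family with $2d$ parameters is given by
\[
A=\operatorname{diag}(a_1,\ldots,a_d),\qquad C=A^{-1}+\Bigl[\frac{\sqrt{t_jt_k}}{a_j+a_k}\Bigr]_{1\leq j,k\leq d}\qquad(a_j,t_j>0).
\]
Indeed, $AC+CA-2I=[\sqrt{t_jt_k}]$ has rank one. Since $A$ and $C$ are positive definite, the numerical range of the pencil in Eq. \eqref{det} consists of values of the scalar polynomials of Remark \ref{d1:rem}. So $\omega$ is stable. Cauchy's determinant formula gives a sum of multi-soliton type:
\[
\det A\,\det M=\sum_{Y\subset\{1,\ldots,d\}}\ \prod_{j\in Y}\frac{t_juv}{2}\prod_{\substack{j,k\in Y\\ j<k}}\Bigl(\frac{a_j-a_k}{a_j+a_k}\Bigr)^2\prod_{j\notin Y}(a_j+u)(a_j+v).
\]
For distinct $a_j$ this is an irreducible polynomial in $u,v,t_1,\ldots,t_d$. To see this, note that it is affine in each $t_j$, so a factorization would split the $t_j$ into two groups. Neither group can be empty, because the coefficients for $Y=\emptyset$ and $Y=\{1,\ldots,d\}$ are coprime. But separating $t_j$ from $t_k$ would require that $(a_j-a_k)^2=(a_j+a_k)^2$. The curve $\det M=0$ also has the smooth point $(u,v)=(-a_1,0)$, which is rational over $\mathbb{C}(t_1,\ldots,t_d)$, so it is absolutely irreducible. By the Bertini-Noether theorem, $\omega$ is irreducible for generic $t_j$. With $s=1$, the poles then lie on an irreducible curve of degree $2d$ in the variables $x_1+x_2$ and $x_1x_2$.
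\end{remark}

\begin{remark}
Theorem \ref{main:thm} shows that an admissible denominator of degree $\texttt{D}<2(n-1)$ vanishes on coordinate hyperplanes only. In this range the lifting procedure of \cite{ber-sch-xu,die-ems:jacobi} therefore covers all admissible poles. The theorem does not address denominators that vanish on the cube, rules with nodes outside the cube, or rules that exist in finitely many degrees only.
\end{remark}

\appendix

\section{Residues in the polydisc}\label{app}
Let $f_1,\ldots,f_r\in\OO_r$, and assume that $f_j$ has no zeros on the face $|z_j|=1$ of the closed polydisc ($j=1,\ldots,r$). Then the $f_j$ have finitely many common zeros, all in the open polydisc. For $h\in\OO_r$, the integral
\[
\frac{1}{(2\pi i)^r}\int_{\T^r}\frac{h\,\dd z_1\cdots\dd z_r}{f_1\cdots f_r}
\]
equals the sum of the Grothendieck residues of the integrand at these zeros \cite{pas-tsi-zhd,tsi}. Membership in the ideal $(f_1,\ldots,f_r)$ of $\OO_r$ can be tested locally at the common zeros, by Cartan's Theorem B. The local duality theorem \cite[Chapter 5.1]{gri-har} thus states that
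\[
g\in(f_1,\ldots,f_r)\quad\Longleftrightarrow\quad\int_{\T^r}\frac{hg\,\dd z_1\cdots\dd z_r}{f_1\cdots f_r}=0\quad\text{for all }h\in\OO_r .
\]
Taking for $h$ the Jacobian of the $f_j$, one sees that $\dim\OO_r/(f_1,\ldots,f_r)$ is the determinant of the matrix of winding numbers of the $f_j$ on $\T^r$. By our assumption this matrix is diagonal. In all applications above $f_j=T(z_k,z_j)$ for some $k\neq j$, so the codimension is $d^r$.

\end{document}
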